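# A Globally Convergent Two-Step Gauss-Newton Method for Semismooth Equations without a Smooth Merit Function, with Sharp Bounds for AVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence proofs for nonsmooth Gauss-Newton methods usually require a continuously differentiable squared residual. We remove this requirement by replacing the line search in the two-step method of Peng and Tang with runs of increasingly damped full steps. For every semismooth equation, all accumulation points of the resulting deterministic method are Clarke stationary for the squared residual. If the generalized Jacobians at one of them are nonsingular, the convergence is superlinear, and it is cubic for piecewise affine equations.

For the absolute value equation (AVE) $Ax-|x|=b$, let $L=\max\{\|A\|,1\}$ and let $\mu$ be the least singular value over the interval matrix $[A-I,A+I]$. If $\mu>0$, the method halves the residual in $O((L/\mu)^3)$ steps, in every dimension. A constant damping $\lambda\ge CL^3/\mu$ already gives global convergence, and for bounded $L$ the order $1/\mu$ is sharp.

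The original line search method converges when $\|A^{-1}\|<1/\sqrt2$. No larger constant is valid for all parameters: for any backtracking factor $\rho$ and any $q\in(\sqrt{(1+\rho)/2},1)$, it converges to a nonstationary point of some two-dimensional AVE with $\|A^{-1}\|=q$.

*Mathematics subject classification:* 65H10, 90C33, 49J52.

*Key words:* Semismooth equations, Gauss-Newton method, Global convergence, Iteration complexity, Absolute value equations.

## 1. Introduction

Complementarity problems, variational inequalities and optimality systems can all be written as

$$F(x)=0,\tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is locally Lipschitz continuous; see Pang and Qi [17]. The generalized Newton method converges superlinearly near a solution at which $F$ is semismooth and all generalized Jacobians are nonsingular [19].

To converge from remote starting points, one commonly uses the Gauss-Newton direction

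$$d=-(V^\top V+\lambda I)^{-1}V^\top F(x),\qquad V\in\partial F(x),$$

with a line search on $\psi=\frac12\|F\|^2$. Following Fan's method for smooth equations [11], Peng and Tang [18] added a second step that reuses the same matrix. They proved that the accumulation points of this two-step Gauss-Newton method (TS-GNM) are stationary, and they obtained quadratic and cubic local rates under further assumptions.

As in [14, 22], their global result requires $\psi$ to be continuously differentiable. They ensure this by assuming that each $F_i$ is continuously differentiable outside its zero set. This holds for Fischer-Burmeister systems. It fails for the application in [18], the absolute value equation

$$F(x)=Ax-|x|-b=0,\tag{1.2}$$

unless $A$ is diagonal and $b=0$.

The AVE is uniquely solvable for every $b$ exactly when $[A-I,A+I]$ is regular, that is, contains no singular matrix [13, Theorem 3]. Global convergence of the generalized Newton method was shown for $\|A^{-1}\|<1/4$ in [16] and for $\|A^{-1}\|<1/3$ in [4]. Methods that use smoothing cover $\|A^{-1}\|<1$ [6] and the regular case [24]. For general equations, other globalizations use iteration functions or path searches [12, 20], which need more than one generalized Jacobian and a linear solve. The recent global rates with reused matrices in [1] concern minimization problems whose smooth part has a Lipschitz gradient.

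In this paper, we ask whether Gauss-Newton steps alone can solve (1.1) when $\psi$ is not differentiable. They can, provided that the line search is given up. When a step fails, our method takes more steps with greater damping instead of shortening it. We prove the following.

- For every semismooth $F$, all accumulation points are stationary (Theorem 3.1). Under nonsingularity, the local rates of [18] are retained (Theorem 4.1).
- Suppose that $F(x)=G(x,|x|)$, where $G$ has a bounded Lipschitz Jacobian, and that $\|V^\top F\|\ge\mu\|F\|$ on a level set. Then full steps with sufficiently large constant damping converge linearly, with constants independent of $n$ (Theorem 5.1).
- Every regular AVE is solved globally and with a cubic local rate, even if the solution has zero components (Theorem 6.1). The required damping has the optimal order in $\mu$ (Proposition 6.1).
- TS-GNM itself solves the AVE if $\|A^{-1}\|<1/\sqrt2$ (Theorem 6.2). For every choice of its parameters, it fails on some AVE with $\|A^{-1}\|<1$, and $1/\sqrt2$ is the best constant that is independent of the parameters (Theorem 6.3).

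Theorem 3.1 builds on the known fact that short subgradient steps follow a descending trajectory; see Ermoliev and Norkin [10] and Davis *et al.* [9]. Charisopoulos and Davis [7] also combine a superlinear step with a slower fallback. The trajectory argument gives no iteration bound, and for general Lipschitz functions no deterministic first-order method finds approximately stationary points with a dimension-free bound [15]. Our main new tool is a Lyapunov function that disregards the oscillation of the iterates across the kinks of $|x|$. The failure in Theorem 6.3 is a zigzag of the kind studied for steepest descent by Wolfe [23] and by Asl and Overton [2].

Section 2 describes the method. Sections 3 and 4 treat global and local convergence, and Section 5 proves the iteration bound. Section 6 is devoted to the AVE, and Section 7 gives conclusions.

## 2. A Two-step Gauss-Newton Method without Line Search

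Norms are Euclidean or spectral. The set $\partial_BF(x)$ consists of all limits of Jacobians at points of differentiability tending to $x$, and $\partial F(x)$ is its convex hull. The mapping $\partial F$ is locally bounded and upper semicontinuous, with nonempty compact convex values [8].

The function $F$ is *semismooth* at $x$ if it is directionally differentiable there and

$$F(y)-F(x)-V(y-x)=o(\|y-x\|)\quad\text{as }y\to x,\ V\in\partial F(y).\tag{2.1}$$

It is *strongly semismooth* at $x$ if the remainder is $O(\|y-x\|^2)$. The Clarke subdifferential of $\psi$ is $\partial\psi(x)=\{V^\top F(x):V\in\partial F(x)\}$ [8]. We put

$$\chi(x)=\min\{\|V^\top F(x)\|:V\in\partial F(x)\}$$

and call $x$ *stationary* if $\chi(x)=0$.

Given $y$, $\lambda>0$ and $V\in\partial F(y)$, let $M=(V^\top V+\lambda I)^{-1}V^\top$ and

$$d=-MF(y),\qquad \hat d=-MF(y+d),\qquad T_\lambda(y)=y+d+\hat d.\tag{2.2}$$

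We call $y\mapsto T_\lambda(y)$ a *full step*. It costs one generalized Jacobian, one factorization and two function values. The choice of $V$ is arbitrary unless stated otherwise.

**Lemma 2.1.** *(a) If $\|V\|\le\ell$ and $\|F(y+d)-F(y)\|\le\ell\|d\|$, then*

$$\|T_\lambda(y)-y+2\lambda^{-1}V^\top F(y)\|\le3\ell^3\lambda^{-2}\|F(y)\|.$$

*(b) If $V$ is nonsingular, then $\|M\|\le\|V^{-1}\|$ and $\|M-V^{-1}\|\le\lambda\|V^{-1}\|^3$.*

*Proof.* The singular value decomposition of $V$ gives (b). It also gives $\|M\|\le\ell/\lambda$ and $\|M-V^\top/\lambda\|\le\ell^3/\lambda^2$. Part (a) now follows from

$$T_\lambda(y)=y-2MF(y)-M(F(y+d)-F(y)).\qquad\square$$

For comparison, we first recall the method of [18].

**Algorithm 2.1: TS-GNM.** Choose $\rho,\gamma\in(0,1)$, $p_1>0$, $p_2\ge1$, a positive summable sequence $\{\zeta_k\}$ and $x_0$. For $k=0,1,\dots$:

*Step 1.* Choose $V\in\partial F(x_k)$, and stop if $V^\top F(x_k)=0$.

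*Step 2.* Compute $d,\hat d$ from (2.2) with $y=x_k$ and $\lambda=p_1\|F(x_k)\|^{p_2}$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\psi(x_k+\alpha d+\alpha^2\hat d)\le(1+\zeta_k)\psi(x_k)-\gamma\alpha^2\psi(x_k)^2,\tag{2.3}$$

and set $x_{k+1}=x_k+\alpha_kd+\alpha_k^2\hat d$.

Our full-step Gauss-Newton method is as follows.

**Algorithm 2.2: FS-GNM.** Choose $\tau>0$ and $x_0$, and set $i_0=0$. For $k=0,1,\dots$:

*Step 1.* Stop if $F(x_k)=0$. Set $\lambda_k=\|F(x_k)\|^2$ if $i_k=0$, and $\lambda_k=2^{i_k}\tau$ otherwise.

*Step 2.* Starting from $y_0=x_k$, compute $y_{j+1}=T_{\lambda_k}(y_j)$ for at most $8^{i_k}$ steps. As soon as $\|F(y_{j+1})\|\le\frac12\|F(x_k)\|$, end the run and call it *successful*.

*Step 3.* Let $x_{k+1}$ be a point of least residual in the run, $y_0$ included. Set $i_{k+1}=0$ after a successful run, and $i_{k+1}=i_k+1$ otherwise.

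**Remark 2.1.** The sequence $\{\psi(x_k)\}$ is nonincreasing, but no decrease is required within a run. As long as single steps halve the residual, FS-GNM takes the unit steps of TS-GNM with $p_1=1$ and $p_2=2$.

## 3. Global Convergence

In this section and the next, we assume that FS-GNM generates an infinite sequence. Our only other standing assumption is the following.

**Assumption 3.1.** $F$ is semismooth on $\mathbf R^n$.

We need a chain rule along curves. Rules of this kind appear in [5, 9, 21], and we include a direct proof from (2.1).

**Lemma 3.1.** *Under Assumption 3.1, let $y:[0,T]\to\mathbf R^n$ be Lipschitz continuous. For almost every $t$,*

$$(F\circ y)'(t)=V\dot y(t)\quad\text{for all }V\in\partial F(y(t)).$$

*Proof.* For positive integers $p,m$, let $E_{p,m}$ be the set of $s\in[0,T]$ such that

$$\|F(z)-F(y(s))-V(z-y(s))\|\le\|z-y(s)\|/p\tag{3.1}$$

whenever $\|z-y(s)\|\le1/m$ and $V\in\partial F(z)$. By (2.1), $\bigcup_mE_{p,m}=[0,T]$ for each $p$.

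A subset of $\mathbf R$ has at most countably many isolated points. Hence almost every $t$ is a point of differentiability of both $y$ and $F\circ y$, and is an isolated point of no $E_{p,m}$. Fix such a $t$ and $V\in\partial F(y(t))$.

For each $p$, there are $m$ and points $s_i\in E_{p,m}\setminus\{t\}$ tending to $t$. Apply (3.1) with $s=s_i$ and $z=y(t)$, and divide by $|t-s_i|$. In the limit,

$$\|(F\circ y)'(t)-V\dot y(t)\|\le\|\dot y(t)\|/p.$$

Letting $p\to\infty$ proves the lemma. $\square$

**Lemma 3.2** ([3, Section 1.4, Theorem 1]). *Let $\Gamma$ be an upper semicontinuous set-valued mapping on $\mathbf R^n$ with nonempty compact convex values. Suppose that curves $y^k$ with a common Lipschitz constant converge uniformly to $y$ on $[0,T]$, and that the distance from $(y^k(t),\dot y^k(t))$ to the graph of $\Gamma$ tends to zero for almost every $t$. Then $\dot y(t)\in\Gamma(y(t))$ almost everywhere.*

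**Theorem 3.1.** *Under Assumption 3.1, every accumulation point $x^*$ of the sequence $\{x_k\}$ generated by FS-GNM is stationary.*

*Proof.* By monotonicity, $\psi(x_k)\downarrow\psi(x^*)$. Suppose that $\chi(x^*)>0$. Then $\psi(x^*)>0$, so only finitely many runs are successful. Thus $i_k\to\infty$, and all late runs have their full length. With $h_k=2/\lambda_k$, we have $h_k\to0$ and $8^{i_k}h_k\to\infty$.

By upper semicontinuity, $\chi\ge\chi_0>0$ on a closed ball $B$ about $x^*$. For large $k$ and $y_j\in B$, Lemma 2.1(a) gives

$$(y_{j+1}-y_j)/h_k\in-\partial\psi(y_j)+O(h_k).\tag{3.2}$$

Let $y^k$ be the piecewise linear curve with $y^k(jh_k)=y_j$, and pass to a subsequence with $x_k\to x^*$. The right-hand side of (3.2) is bounded on $B$. Hence, for some $T>0$ and all large $k$ in the subsequence, the curves stay in $B$ on $[0,T]$ and have a common Lipschitz constant.

A further subsequence converges uniformly to a curve $y$ with $y(0)=x^*$. By Lemma 3.2, for almost every $t$ there is $V_t\in\partial F(y(t))$ with $\dot y(t)=-V_t^\top F(y(t))$. Lemma 3.1 then yields

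$$(\psi\circ y)'(t)=F(y(t))^\top V_t\dot y(t)=-\|\dot y(t)\|^2\le-\chi_0^2.$$

Since $x_{k+1}$ is the best point of its run,

$$\psi(x^*)=\lim\psi(x_{k+1})\le\psi(y(T))\le\psi(x^*)-T\chi_0^2,$$

a contradiction. $\square$

## 4. Local Convergence

**Assumption 4.1.** The sequence $\{x_k\}$ has an accumulation point $x^*$ at which every element of $\partial F(x^*)$ is nonsingular.

This holds, for example, if the level set $\{x:\psi(x)\le\psi(x_0)\}$ is bounded and all generalized Jacobians on it are nonsingular.

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, $F(x^*)=0$, all late runs consist of one full step, and $x_k\to x^*$ Q-superlinearly. The convergence is Q-quadratic if $F$ is strongly semismooth at $x^*$. It is Q-cubic in each of the following cases:*

*(a) $F$ is piecewise affine;*

*(b) $F$ is strongly semismooth at $x^*$, and $\partial F$ is Lipschitz continuous near $x^*$ in the Hausdorff distance.*

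*Proof.* Theorem 3.1 and nonsingularity give $F(x^*)=0$. By upper semicontinuity and (2.1), there are a ball $B$ about $x^*$ and a constant $C$ such that

$$\|V\|,\|V^{-1}\|\le C,\qquad C^{-1}\|y-x^*\|\le\|F(y)\|\le C\|y-x^*\|\tag{4.1}$$

for $y\in B$ and $V\in\partial F(y)$.

Write $e=y-x^*$. For small $e$, Lemma 2.1(b) gives $\|T_\lambda(y)-x^*\|=O(\|e\|)$, uniformly in $\lambda>0$. Lemma 2.1(a) and (2.1) give

$$T_\lambda(y)-x^*=(I-2\lambda^{-1}V^\top V)e+\lambda^{-1}o(\|e\|)+O(\lambda^{-2}\|e\|).$$

Hence there are $\bar\lambda,c_1>0$ such that, for all small $e$,

$$\|T_\lambda(y)-x^*\|\le(1-c_1/\lambda)\|e\|\qquad(\lambda\ge\bar\lambda).\tag{4.2}$$

Runs with $\lambda_k<\bar\lambda$ have bounded length. Consequently, every run started close enough to $x^*$ stays within distance $C'\|x_k-x^*\|$ of $x^*$, where $C'$ does not depend on $i_k$.

For small $\varepsilon$, it follows from (4.1) and monotonicity that $\{x_k\}$ cannot leave the set $\{x\in B:\|F(x)\|\le\varepsilon\}$ once it has entered it. Since $F(x_k)\to0$, we obtain $x_k\to x^*$.

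If only finitely many runs were successful, then $\lambda_k\to\infty$ and $8^{i_k}/\lambda_k\to\infty$. By (4.1) and (4.2), all late runs would then be successful, a contradiction. Thus $i_k=0$ for infinitely many $k$.

For such $k$, put $e=x_k-x^*$ and $w=x_k+d$. Since $\lambda_k=O(\|e\|^2)$, Lemma 2.1(b) gives

$$w-x^*=-V^{-1}(F(x_k)-Ve)+O(\|e\|^3),\tag{4.3}$$

$$T_{\lambda_k}(x_k)-x^*=-V^{-1}\big(F(w)-V(w-x^*)\big)+O(\|e\|^2\|w-x^*\|).\tag{4.4}$$

In particular, $\|T_{\lambda_k}(x_k)-x^*\|=O(\|w-x^*\|)=o(\|e\|)$. For large $k$ the run is therefore successful, and $i_{k+1}=0$. This proves superlinear convergence. Under strong semismoothness, (4.3) gives $w-x^*=O(\|e\|^2)$ and hence the quadratic rate.

In case (a), every affine piece that is active near $x^*$ is active at $x^*$. Thus $F(x_k)=Ve$, and $w-x^*=O(\|e\|^3)$.

In case (b), as in [18], choose $W\in\partial F(w)$ with $\|W-V\|=O(\|e\|)$. Then

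$$F(w)-V(w-x^*)=O(\|w-x^*\|^2)+O(\|e\|\|w-x^*\|)=O(\|e\|^3),$$

and (4.4) completes the proof. $\square$

## 5. A Dimension-free Iteration Bound

In this section, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $n$.

**Assumption 5.1.** $F(x)=G(x,|x|)$, where $G:\mathbf R^n\times\mathbf R^n\to\mathbf R^n$ is differentiable. Its two partial Jacobians $G_1,G_2$ have norm at most $L$ and are Lipschitz continuous with constant $H$.

Besides the AVE, this covers the normal equation $f(\max\{x,0\})+\min\{x,0\}=0$ of a complementarity problem, when $f$ has a bounded Lipschitz Jacobian.

Call a diagonal matrix $D$ *admissible at $x$* if $|D_{ii}|\le1$ for all $i$ and $Dx=|x|$. Then $\partial F(x)$ consists of the matrices $G_1+G_2D$ with $D$ admissible at $x$. Accordingly, $\partial\psi(x)$ consists of the vectors $a(x)+Dc(x)$, where

$$a(x)=G_1(x,|x|)^\top F(x),\qquad c(x)=G_2(x,|x|)^\top F(x).$$

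A full step that crosses a kink can increase $\psi$ to first order, however large $\lambda$ is. We therefore evaluate $\psi$ at a nearby point, in which the coordinates close to a kink are set to zero. A linear correction accounts for the progress made by those coordinates.

For $\omega\ge0$, let

$$S(y,\omega)=\operatorname{sgn}(y)\max\{|y|-\omega,0\},$$

applied componentwise to vectors. Both $S(y,\omega)$ and $y-S(y,\omega)$ are 1-Lipschitz in each argument. The key estimate is one-dimensional.

**Lemma 5.1.** *Let $a,c,y,y'\in\mathbf R$ and $\omega,\omega'\ge0$, and let $\sigma\in[-1,1]$ satisfy $\sigma y=|y|$. Put*

$$g=a+\sigma c,\quad m=S(a,|c|),\quad z=S(y,\omega),\quad z'=S(y',\omega'),\quad v=y-z,\quad v'=y'-z',$$

$$\nu=|y'-y+g|+\big|\omega-7|c|\big|+\big|\omega'-7|c|\big|.$$

*Let $p=g$ if $zz'>0$, and $p=m$ otherwise. There is an absolute constant $\kappa>0$ such that*

$$E:=a(z'-z)+c(|z'|-|z|)+m(v'-v)\le-\kappa\big(p^2+(z'-z)^2\big)+C\nu^2.\tag{5.1}$$

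*Proof.* Each of $|y'-y|$, $|z'-z|$, $|v'-v|$ and $|p|$ is at most $K:=|a|+|c|+\nu$. We have $|m-a|\le|c|$ and

$$E=a(y'-y)+c(|z'|-|z|)+(m-a)(v'-v).$$

Therefore

$$E\le-a^2+|a|(|c|+\nu)+2|c|K.\tag{5.2}$$

*Case 1: $|a|\ge4|c|$.* By (5.2),

$$E\le-a^2/8+\tfrac32|a|\nu\le-a^2/16+9\nu^2.$$

Since $K^2\le C(a^2+\nu^2)$, (5.1) follows.

*Case 2: $|a|<4|c|$ and $|c|\le\nu$.* Then $K\le6\nu$, and (5.1) follows from (5.2).

*Case 3: $|a|<4|c|$ and $\nu<|c|$.* Now $|y'-y|<6|c|<\min\{\omega,\omega'\}$. If $z$ or $z'$ is nonzero, then $y$ and $y'$ have the same sign $\sigma=\pm1$, and

$$z=\sigma\max\{\sigma y-\omega,0\},\qquad z'=\sigma\max\{\sigma y'-\omega',0\}.$$

It follows that

$$E=(g-m)(z'-z)+m(y'-y),\qquad z'-z=\theta(-g+e),$$

where $|e|\le\nu$, $\theta\in[0,1]$, and $\theta=1$ if $zz'>0$. If $z=z'=0$, the same formulas hold with $\theta=0$.

The number $m$ is the point of $[a-|c|,a+|c|]$ nearest to zero, so it lies between $0$ and $g$. Put $Q=\theta g^2+(1-\theta)m^2$. Then $Q\ge\max\{m^2,\theta^2g^2,p^2\}$, and

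$$E\le-\theta g^2-(1-\theta)mg+(\theta|g|+|m|)\nu\le-Q+2\nu\sqrt Q\le-Q/2+2\nu^2.$$

Since $p^2+(z'-z)^2\le3Q+2\nu^2$, the proof is complete. $\square$

**Lemma 5.2.** *Let Assumption 5.1 hold. Let $R>0$ satisfy $HR\le2L^2$, and let $\lambda\ge C_0L^2$, where $C_0$ is a sufficiently large absolute constant. Suppose that $y_{j+1}=T_\lambda(y_j)$ and $\|F(y_j)\|\le R$ for $0\le j<N$. Then there are points $u_j$ with $\|F(u_j)-F(y_j)\|\le CL^2R/\lambda$ such that*

$$\psi(y_N)+\frac1{C\lambda}\sum_{j<N}\chi(u_j)^2\le\psi(y_0)+CR^2\Big(\frac{L^2}\lambda+\frac{NL^6}{\lambda^3}\Big).\tag{5.3}$$

*Proof.* Replacing $F(x)$ by $R^{-1}F(Rx/L)$ and $\lambda$ by $\lambda/L^2$, we may assume that $L=R=1$ and $H\le2$. Put $h=2/\lambda$, which is small when $C_0$ is large.

The function $F$ is 2-Lipschitz. If $\|F(x)\|\le2$, then $\|a(x)\|,\|c(x)\|\le2$, and for every $x'$,

$$\|a(x')-a(x)\|+\|c(x')-c(x)\|\le C\|x'-x\|,\tag{5.4}$$

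$$\psi(x')\le\psi(x)+a(x)^\top(x'-x)+c(x)^\top(|x'|-|x|)+C\|x'-x\|^2.\tag{5.5}$$

Here (5.4) follows by varying one factor of $a$ or $c$ at a time. For (5.5), insert the first-order expansion of $G$ into

$$\psi(x')-\psi(x)=F(x)^\top(F(x')-F(x))+\tfrac12\|F(x')-F(x)\|^2.$$

By Lemma 2.1(a), there is $D_j$ admissible at $y_j$ such that

$$y_{j+1}=y_j-h\big(a(y_j)+D_jc(y_j)\big)+O(h^2).\tag{5.6}$$

For $0\le j\le N$, define

$$\omega_j=7h|c(y_j)|,\qquad z_j=S(y_j,\omega_j),\qquad v_j=y_j-z_j,\qquad m_j=S\big(a(z_j),|c(z_j)|\big),$$

and

$$\Phi_j=\psi(z_j)+m_j^\top v_j.$$

The vectors $y_{j+1}-y_j$, $v_j$ and $\Delta_j:=z_{j+1}-z_j$ are $O(h)$. Thus all these points have residual at most 2, and $\Phi_j=\psi(y_j)+O(h)$.

Apply Lemma 5.1 to each coordinate, taking the scalars from

$$ha(z_j),\quad hc(z_j),\quad y_j,\quad y_{j+1},\quad\omega_j,\quad\omega_{j+1},\quad D_j.$$

By (5.4) and (5.6), the vector of the errors $\nu$ has norm $O(h^2)$. Summing over the coordinates and dividing by $h$, we get

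$$a(z_j)^\top\Delta_j+c(z_j)^\top(|z_{j+1}|-|z_j|)+m_j^\top(v_{j+1}-v_j)\le-\kappa h\|p_j\|^2-\frac\kappa h\|\Delta_j\|^2+Ch^3.$$

Here $p_j$ agrees with $a(z_j)+D_jc(z_j)$ in the coordinates where $z_j$ and $z_{j+1}$ have the same nonzero sign, and with $m_j$ in the others.

Moreover, (5.4) gives

$$(m_{j+1}-m_j)^\top v_{j+1}\le Ch\|\Delta_j\|\le\frac{\kappa}{4h}\|\Delta_j\|^2+Ch^3.$$

Combining these inequalities with (5.5), we find for small $h$ that

$$\Phi_{j+1}-\Phi_j\le-\kappa h\|p_j\|^2-\frac\kappa{2h}\|\Delta_j\|^2+Ch^3.\tag{5.7}$$

Let $u_j$ agree with $z_j$ in the coordinates where $z_j$ and $z_{j+1}$ have the same nonzero sign, and let it vanish in the others. Then $\|u_j-z_j\|\le\|\Delta_j\|$, so $F(u_j)-F(y_j)=O(h)$. Also, $p_j=a(z_j)+Dc(z_j)$ for some $D$ admissible at $u_j$. By (5.4),

$$\chi(u_j)\le\|p_j\|+C\|\Delta_j\|.$$

Hence (5.7) implies $\Phi_{j+1}-\Phi_j\le-\frac12\kappa h\chi(u_j)^2+Ch^3$ for small $h$. Summing over $j$ and undoing the scaling proves (5.3). $\square$

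**Theorem 5.1.** *Let Assumption 5.1 hold, and let $r_0=\|F(x_0)\|$ satisfy $Hr_0\le L^2$. Suppose that, for some $\mu\in(0,L]$,*

$$\chi(x)\ge\mu\|F(x)\|\quad\text{whenever }\|F(x)\|\le3r_0.\tag{5.8}$$

*There are absolute constants $C_1,C_2,C_3$ with the following properties.*

*(a) If $\lambda\ge C_1L^3/\mu$, the sequence $y_0=x_0$, $y_{j+1}=T_\lambda(y_j)$ satisfies*

$$\|F(y_j)\|\le4r_0\,2^{-\mu^2j/(C_2\lambda)}.$$

*(b) For $0<\varepsilon<r_0$, FS-GNM with $\tau=L^2$ reaches $\|F(x_k)\|\le\varepsilon$ after a total of at most*

$$C_3(L/\mu)^3\lceil\log_2(r_0/\varepsilon)\rceil$$

*full steps.*

*Proof.* Let $\lambda\ge C_1L^3/\mu$, and start from any point $y_0$ with residual $r\in(0,r_0]$. Suppose that $r/2<\|F(y_j)\|\le2r$ for $j<N$, and apply Lemma 5.2 with $R=2r$.

If $C_1$ is large, then $r/4\le\|F(u_j)\|\le3r$, and so $\chi(u_j)\ge\mu r/4$. Furthermore, $L^2/\lambda\le1/C_1$ and $L^6/\lambda^2\le\mu^2/C_1^2$. For large $C_1$, (5.3) therefore gives

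$$\psi(y_N)\le r^2\Big(1-\frac{N\mu^2}{C_2\lambda}\Big).$$

Thus $\|F(y_N)\|<2r$ and $N\le C_2\lambda/\mu^2$. By induction, the residual stays below $2r$ until it first becomes at most $r/2$, and this happens within $C_2\lambda/\mu^2$ steps. Repeating the argument proves (a).

For (b), let $i^*$ be the least positive integer with $2^{i^*}\ge\max\{C_1,\sqrt{C_2}\}L/\mu$. A run with $i_k=i^*$ has $\lambda_k\ge C_1L^3/\mu$ and $8^{i^*}\ge C_2\lambda_k/\mu^2$, so it is successful. Each halving of the residual therefore costs at most $\sum_{i\le i^*}8^i\le C_3(L/\mu)^3$ full steps. $\square$

**Remark 5.1.** The condition $Hr_0\le L^2$ can always be met by enlarging $L$. Condition (5.8) holds if all generalized Jacobians on the level set have least singular value at least $\mu$. FS-GNM does not need to know $\mu$.

## 6. Application to the Absolute Value Equation

### 6.1. Regular absolute value equations

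Let $F$ be given by (1.2). It is piecewise affine, hence strongly semismooth. Assumption 5.1 holds with $H=0$ and $L=\max\{\|A\|,1\}$. Define

$$\mu(A)=\min\{\sigma_{\min}(A-D):D\text{ diagonal},\ |D_{ii}|\le1\}.$$

Thus $[A-I,A+I]$ is regular exactly when $\mu(A)>0$. For all $x,x'$, there is a matrix $D$ of this form with

$$F(x')-F(x)=(A-D)(x'-x).\tag{6.1}$$

**Theorem 6.1.** *Let $[A-I,A+I]$ be regular. For every $b$, $x_0$ and $\tau>0$, FS-GNM either stops at the unique solution $x^*$ or converges to it Q-cubically. Both conclusions of Theorem 5.1 hold with $\mu=\mu(A)$.*

*Proof.* We have $\mu(A)\le L$, and (5.8) holds on all of $\mathbf R^n$. By (6.1), $\|x-x^*\|\le\|F(x)\|/\mu(A)$, so the level sets are bounded. Theorems 4.1 and 5.1 apply. $\square$

The next result shows that the damping must grow like $1/\mu$.

**Proposition 6.1.** *For every sufficiently large $\lambda$, there is an AVE with $n=3$, $\|A\|\le4$ and $\mu(A)\ge1/(100\lambda)$ on which $T_\lambda$ has a cycle of length two that contains no solution.*

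*Proof.* Put $\epsilon=1/\lambda$. For $(p,u,\beta)$ in a small fixed closed ball about $(0,-1,\frac12)$, let

$$A=\begin{pmatrix}2&0&0\\-1&2&1\\-2&-\beta\epsilon&1\end{pmatrix},\qquad x=(\epsilon,\epsilon^2,1)^\top,$$

and choose $b$ so that $F(x)=(-1+p,\epsilon u,-1)^\top$. For small $\epsilon$, we have $\|A\|\le4$ and

$$\det(A-D)=(2-D_{11})\big[(2-D_{22})(1-D_{33})+\beta\epsilon\big]\ge\beta\epsilon.$$

Since $\|A-D\|\le5$, it follows that $\mu(A)\ge\beta\epsilon/25\ge\epsilon/100$.

Two full steps from $x$ consist of four increments. An increment $d$ taken at a point $y$ satisfies $d=-\epsilon V^\top r$, where $r=F(y)+Vd$. All increments are $O(\epsilon)$, so $r=(-1+p,0,-1)^\top+O(\epsilon)$. If $V=A-\operatorname{diag}(s,s,1)$ with $s=\pm1$, this gives

$$d_1=-\epsilon\big(s+(2-s)p\big)+O(\epsilon^2),\quad d_2=-\epsilon\big((2-s)r_2+\beta\epsilon\big)+O(\epsilon^3),\quad d_3=-\epsilon r_2.$$

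In particular, $d_2,d_3=O(\epsilon^2)$, and hence $r_2=\epsilon u-(y_1+d_1-x_1)+O(\epsilon^2)$.

The first two increments have $s=1$. Up to $O(\epsilon)$, their values of $r_2/\epsilon$ are $u+1+p$ and $u+2+2p$. If the ball and $\epsilon$ are small, then $T_\lambda(x)_1/\epsilon$ and $T_\lambda(x)_2/\epsilon^2$ are both close to $-1$.

The last two increments therefore have $s=-1$. Up to $O(\epsilon)$, their values of $r_2/\epsilon$ are $u+1+5p$ and $u+8p$. Adding the four increments, we obtain

$$\operatorname{diag}(\epsilon^{-1},\epsilon^{-2},\epsilon^{-2})\big(T_\lambda(T_\lambda(x))-x\big)=-\begin{pmatrix}8p\\8u+6+42p+4\beta\\4u+4+16p\end{pmatrix}+O(\epsilon),$$

uniformly on the ball.

The left-hand side is continuous in $(p,u,\beta)$. The affine map on the right is invertible and vanishes at the center of the ball. By Brouwer's fixed point theorem, the left-hand side has a zero for all small $\epsilon$. At both points of the resulting cycle, $F_3=-1+O(\epsilon)\ne0$. $\square$

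**Remark 6.1.** The factor $\mu^2/\lambda$ in Theorem 5.1(a) is also of the right order. For the scalar equation $(1+\mu)x-|x|=0$ and $x>0$, one has $T_\lambda(x)=(1+\mu^2/\lambda)^{-2}x$.

### 6.2. The threshold for the line search

We now return to Algorithm 2.1.

**Theorem 6.2.** *If $q=\|A^{-1}\|<1/\sqrt2$, then TS-GNM stops at or converges to the solution of (1.2), for every $b$, every $x_0$ and all admissible parameters.*

*Proof.* If $\|v\|,\|v'\|\le q\|u\|$, then

$$(u-v)^\top(u-v')=\tfrac12\|u-v-v'\|^2+\tfrac12\big(\|u\|^2-\|v\|^2-\|v'\|^2\big)\ge(\tfrac12-q^2)\|u\|^2.\tag{6.2}$$

We have $\mu(A)>0$, so the method can stop only at the solution. Suppose that it does not stop. By (2.3), the sequence $\psi(x_k)$ is bounded, and hence so is $\lambda$. By Lemma 2.1(b), $d$ and $\hat d$ are $O(\|F(x_k)\|)$.

Put $r=-F(x_k)-Vd$, so that $V^\top r=\lambda d$. For every $W\in[A-I,A+I]$, two applications of (6.2) give

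$$-F(x_k)^\top Wd=(Vd)^\top Wd+\lambda^{-1}(V^\top r)^\top W^\top r\ge(\tfrac12-q^2)\big(\|Ad\|^2+\lambda^{-1}\|A^\top r\|^2\big).$$

Since $F(x_k)=-Vd-r$ and $\lambda$ is bounded, the last expression is at least $c_1\psi(x_k)$, with $c_1>0$ independent of $k$ and $W$. By (6.1),

$$\psi(x_k+\alpha d+\alpha^2\hat d)\le(1-c_1\alpha+C\alpha^2)\psi(x_k)\qquad(0<\alpha\le1),$$

with $C$ independent of $k$. Hence $\inf_k\alpha_k>0$.

Summing (2.3) shows that $\sum_k\alpha_k^2\psi(x_k)^2<\infty$. Thus $F(x_k)\to0$, and (6.1) gives the convergence of $\{x_k\}$. $\square$

**Theorem 6.3.** *Let $\rho\in(0,1)$ and $\sqrt{(1+\rho)/2}<q<1$. There is a $2\times2$ matrix $A$, with both singular values equal to $1/q$, that has the following property. For all admissible $\gamma,p_1,p_2,\{\zeta_k\}$, there are $b$ and a nonempty open set of starting points from which TS-GNM, with any choices $V\in\partial_BF(x_k)$, converges to a nonstationary point.*

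*Proof.* *Step 1: the equation.* Put $\sigma_0=\sqrt{q^{-2}-1}$ and $f=(-1,1/\sigma_0)^\top$. Then $\|f\|/q=f_2+\sigma_0$. For small $\delta\ge0$, define $\sigma$ near $\sigma_0$, and then $\theta$, by

$$\delta^2+(f_2+\sigma)^2=\|f\|^2/q^2,\qquad\theta=(1-\delta^2-\sigma^2)/2.$$

At $\delta=0$, we have $\theta/(1-\theta)=2q^2-1>\rho$. Fix $\delta>0$ so small that

$$\sigma>0,\qquad2\delta<\theta,\qquad\rho(1+\delta-\theta)<\theta.\tag{6.3}$$

Let $A$ be $q^{-1}$ times a rotation, with $A^\top f=(\delta,f_2+\sigma)^\top$. Choose $b$ so that $F(\bar x)=f$ at $\bar x=(0,1)^\top$. For $s=\pm1$,

$$g^s:=(A-\operatorname{diag}(s,1))^\top f=(\delta+s,\sigma)^\top.$$

Multiplying $b$ and $x_0$ by $R>0$ is equivalent, after rescaling the iterates, to replacing $p_1$ by $p_1R^{p_2}$ and $\gamma$ by $\gamma R^2$. It therefore suffices to prove the failure for this $b$ and all sufficiently large $p_1$, uniformly in $\gamma>0$. Put $h=1/(p_1\|f\|^{p_2})$.

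*Step 2: one iteration.* Below, constants depend only on $A,\delta,\rho,p_2$. Fix $\eta>0$ sufficiently small in terms of these data, and let $h\le\eta$. We consider the iterations for as long as $\|x_k-\bar x\|\le\eta$.

Write $V=A-\operatorname{diag}(s_k,1)$ with $s_k=\pm1$, and let $\xi_k=s_k(x_k)_1\ge0$. Both $d$ and $\hat d$ equal $-h(g^{s_k}+O(\eta))$. The trial point for $\alpha$ is thus

$$x'=x_k-t\big(g^{s_k}+O(\eta)\big),\qquad t=h(\alpha+\alpha^2).\tag{6.4}$$

We call $t$ its *length*, and denote the accepted length by $t_k$. Distinct lengths differ by a factor of at least $1/\rho$. We have

$$s_kx'_1=\xi_k-(1+s_k\delta)t+O(\eta t).\tag{6.5}$$

Since $F=f+O(\eta)$ at both $x_k$ and $x'$,

$$\psi(x')-\psi(x_k)=(\delta,\sigma)(x'-x_k)+|x'_1|-\xi_k+O(\eta t).$$

Therefore, if $s_kx'_1\le0$, the test (2.3) takes the form

$$2(\theta t-\xi_k)+O(\eta t)+\gamma\alpha^2\psi(x_k)^2\le\zeta_k\psi(x_k).\tag{6.6}$$

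Call iteration $k$ a *crossing* if $s_{k+1}\ne s_k$. By (6.5), a crossing has $\xi_k,\xi_{k+1}\le2t_k$, and every other iteration has $\xi_{k+1}\le\xi_k-t_k/2$.

Call a crossing *quiet* if $\zeta_k\le\eta t_k$. For a quiet crossing, (6.5) and (6.6) give

$$\xi_k\ge(\theta-C\eta)t_k,\qquad\xi_{k+1}\le(1+\delta-\theta+C\eta)t_k.\tag{6.7}$$

*Step 3: successive crossings.* Let $k<k'$ be consecutive crossings, with $k'$ quiet. Since $\xi_{k'}\le\xi_{k+1}$, we have $t_{k'}\le Ct_k$. If $k$ is also quiet, then (6.3) and (6.7) give $t_{k'}<t_k/\rho$, and hence $t_{k'}\le t_k$.

Suppose that both are quiet and $t_{k'}=t_k=t$. We claim that

$$\xi_{k'}=\xi_{k+1}+O(\eta t).\tag{6.8}$$

This is clear if $k'=k+1$. Otherwise, iteration $k+1$ is not a crossing. By (6.5), (6.7) and $2\delta<\theta$, every trial of length at least $t$ at that iteration lands strictly on the other side of the kink. So the trial of length $t$ was rejected there, whereas it was accepted at iteration $k'$.

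The acceptance in (6.6) implies $\gamma\alpha^2\psi(x_{k'})^2\le Ct$. Also, $\psi(x_{k+1})^2=(1+O(\eta))\psi(x_{k'})^2$. Comparing the rejected and accepted forms of (6.6), and using $\zeta_{k+1}>0$ and $\zeta_{k'}\le\eta t$, we obtain $\xi_{k'}\ge\xi_{k+1}-C\eta t$. This proves (6.8).

By (6.5) and (6.8), $\xi_{k'}=(1+s_k\delta)t-\xi_k+O(\eta t)$. If the next crossing $k''$ is also quiet and has length $t$, then $s_{k''}=s_k$ and

$$\xi_{k''}=\xi_k-2s_k\delta t+O(\eta t).$$

These values lie in $[0,2t]$, and $\eta$ is small relative to $\delta$. Hence only a bounded number of consecutive quiet crossings can have the same length.

*Step 4: summation.* Consider a maximal block of consecutive quiet crossings. By Step 3, the lengths in the block never increase, and they shrink by a factor of at most $\rho$ after a bounded number of crossings. Their sum is thus at most $C$ times the first of them. The first is at most $C$ times the length of the preceding crossing, or at most $C\xi_0$ if there is none.

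A crossing that is not quiet has $t_k\le\min\{2h,\zeta_k/\eta\}$. The total length of the iterations that are not crossings is at most $2\xi_0$ plus four times the total length of the crossings. Consequently, if $x_0,\dots,x_K$ lie within distance $\eta$ of $\bar x$, then

$$\sum_{k\le K}\|x_{k+1}-x_k\|\le C\Big(\xi_0+\sum_{k=0}^\infty\min\{2h,\zeta_k/\eta\}\Big).$$

The series tends to zero as $h\to0$, by dominated convergence. For small $h$ and all $x_0$ sufficiently close to $\bar x$, induction shows that the iterates stay within distance $\eta$ of $\bar x$. Their path has finite length, so they converge.

At the limit, every element of $\partial\psi$ has second component $\sigma+O(\eta)>0$. The limit is therefore not stationary. $\square$

**Remark 6.2.** (i) Letting $\rho\to0$ shows that $1/\sqrt2$ in Theorem 6.2 cannot be increased. For the value $\rho=0.75$ used in [18], Theorem 6.3 applies with $q=0.94$.

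(ii) The damping in this example can be taken arbitrarily large. By Theorem 5.1(a), full steps with the damping frozen at its initial value then solve the same equation from the same starting point.

## 7. Conclusions

Two-step Gauss-Newton iterations can be globalized for all semismooth equations without differentiability of the merit function. All accumulation points of FS-GNM are stationary, and the fast local rates are retained under nonsingularity. The method solves every regular AVE with a dimension-free iteration bound and a cubic local rate. With the line search, $1/\sqrt2$ is the best bound on $\|A^{-1}\|$ that guarantees convergence for all parameters.

Our sharpness results concern these Gauss-Newton iterations and are not lower bounds for all algorithms. For a fixed $\rho$, we have located the threshold of TS-GNM only between $1/\sqrt2$ and $\sqrt{(1+\rho)/2}$. We have not tested FS-GNM numerically.
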